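# Sharp convergence rates of piecewise linear controls on arbitrary fixed meshes for nondegenerate parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Crank-Nicolson; Anisotropic mesh; Lower bound

**Abstract.** We determine how far the choice of a time-independent spatial mesh can improve the Crank-Nicolson approximation, with piecewise linear controls, of box-constrained distributed control of the heat equation in dimension $d=2,3$. We assume bounds of opposite sign, a nonzero continuous adjoint state that is $C^2$ in the interior, a regular switching set and, for the upper bounds, Sobolev regularity of the solution and data. Let $k$ be the largest number of independent directions in which the boundary of the active set sweeps over one point. For small time steps, the least control error over all triangulations with at most $M$ simplices has exact order $M^{-6/(3d+k)}$. Only for $(d,k)=(3,2)$ does the lower bound need an extra curvature condition. If a constraint is active, shape-regular meshes cannot beat $M^{-3/(2d)}$ for small time steps, whatever their grading and fixed polynomial degree. When the fronts never stop, we also find the sharp dependence of the number of elements on the time step.

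## 1. Introduction

When a heat source is subject to pointwise bounds, the optimal control has a kink along the boundary of the set where a bound is attained. We call this boundary the front. The kink limits the accuracy of finite element controls, and it is natural to try to resolve it with a better mesh. In a parabolic problem, however, the front moves, while the usual schemes keep one mesh for all time steps.

For elliptic problems, the error analysis goes back to Falk [2]. The order $h^{3/2}$ for piecewise linear controls can be found in [3]. Second order is obtained by variational discretization [4] or by postprocessing [5]; in both cases the resulting control is not piecewise polynomial on the mesh. Local refinement for control-constrained problems was studied in [6,7].

For parabolic problems, Meidner and Vexler [8] proved the spatial order $h^{3/2-1/s}$ for piecewise linear controls under an assumption on the active set. Here $s<\infty$ for $d=2$ and $s\le 6$ for $d=3$. Crank-Nicolson schemes for controls depending only on time were analysed in [9,10]. Zhang, Zhao and Hou [1] considered distributed controls on quasi-uniform meshes. They state the bound $C(h^{3/2-1/s}+\Delta t^2)$ for piecewise linear controls and $C(h^2+\Delta t^2)$ for variational discretization. In terms of the number $M$ of elements, the orders $h^{3/2}$ and $h^2$ are $M^{-3/(2d)}$ and $M^{-2/d}$.

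Optimal anisotropic meshes for one smooth function are treated in [11,12], from which we borrow the idea of refining a coarse quasi-uniform mesh element by element. A function with one singular curve is treated in [13]. In flow simulation, meshes are adapted to the whole region swept by a front during a time interval, and convergence orders have been studied in a continuous mesh model [14,15]. We know of no earlier lower bound over all meshes for the control problem, and of no mesh that was proved to beat $M^{-3/(2d)}$ for piecewise linear controls with a moving front.

In this paper we find how much of the gap between $M^{-3/(2d)}$ and $M^{-2/d}$ a mesh can close. The answer depends on an integer $k\in\{0,\dots,d\}$, the largest number of linearly independent normals with which moving fronts pass over one point. Under Assumptions 2.1 and 2.2 below, and for small time steps, the best rate is $M^{-\beta}$ with $\beta=6/(3d+k)$:

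| | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $d=2$ | $1$ | $6/7$ | $3/4$ | |
| $d=3$ | $2/3$ | $3/5$ | $6/11$ | $1/2$ |

The lower bound in the entry $6/11$ needs two fronts whose intersection has nonzero curvature. The case $k=0$ occurs only if the constraints are never active. Thus no fixed mesh recovers the rate of variational discretization once a constraint is active. Anisotropic meshes recover part of it if $k<d$, and no mesh gains anything if $k=d$. For Example 4.2 of [1], the best rate is $M^{-6/7}$.

We consider the problem

$$\min_{u_a\le u\le u_b}\ \frac12\|y-y_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\alpha2\|u\|^2_{L^2(0,T;L^2(\Omega))} \tag{1.1}$$

subject to

$$y_t-\Delta y=f+u\ \text{ in }\Omega\times(0,T],\qquad y=0\ \text{ on }\partial\Omega\times(0,T],\qquad y(0)=y_0. \tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polytope, $\alpha>0$, and $u_a<0<u_b$ are constants. This is the problem of [1] with the identity as control operator.

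Section 2 contains the assumptions and the scheme. Section 3 proves the lower bounds and constructs meshes that attain them. Section 4 gives examples for every entry of the table with $k\ge1$.

## 2. Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $a(y,v)=(\nabla y,\nabla v)$. The operators $\nabla$ and $D^2$ act on $x$ only, and $|E|$ is the Lebesgue measure of $E$. Positive constants $c,C$ may depend on the problem, but not on the mesh, the time step or the tolerance $\varepsilon$. We write $A\asymp B$ for $cB\le A\le CB$.

Problem (1.1)-(1.2) has a unique solution (see, e.g., [8]). It is characterized by (1.2) and

$$-p_t-\Delta p=y-y_d,\qquad p|_{\partial\Omega}=0,\qquad p(T)=0, \tag{2.1}$$

$$u=\max\{u_a,\min\{u_b,w\}\},\qquad w:=-p/\alpha. \tag{2.2}$$

The letter $b$ always stands for one of the two bounds. The switching set is

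$$\Sigma=\{(x,t)\in\Omega\times[0,T]:\ w(x,t)\in\{u_a,u_b\}\}.$$

**Assumption 2.1.** We have $0\not\equiv p\in C(\bar\Omega\times[0,T])\cap C^2(\Omega\times[0,T])$. Moreover, $(\nabla w,w_t)\ne0$ on $\Sigma$, and $\nabla w\neq0$ on $\Sigma\cap\{t=0\}$.

This assumption is in force throughout. It allows fronts to appear, merge, stop and turn back. The next assumption is used only for the upper bounds.

**Assumption 2.2.** We have $y,p\in H^1(0,T;H^2(\Omega))\cap H^2(0,T;L^2(\Omega))$ and $y_d\in H^2(0,T;L^2(\Omega))$. At least one of $f$ and $f+u$ belongs to $H^2(0,T;L^2(\Omega))$.

By (1.2) and (2.1), this follows from the regularity $y,p\in H^3(0,T;L^2(\Omega))\cap H^2(0,T;H^2(\Omega))$ assumed in [1].

Since $w$ vanishes on $\partial\Omega$ and at $t=T$, the set $\Sigma$ is compact and stays away from $t=T$. The set

$$\Omega_1=\{x:\ \max_t|w(x,t)|\ge\tfrac12\min\{-u_a,u_b\}\}$$

is compact in $\Omega$. We fix an open convex set $\Omega_0$ with $\Omega_1\subset\Omega_0\Subset\Omega$. Let $L\ge1$ bound the space-time gradient and Hessian of $w$ on $\Omega_0\times[0,T]$.

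**Definition 2.1.** A time $t\in(0,T)$ is a *crossing time* at $x$ if $(x,t)\in\Sigma$ and $w_t(x,t)\ne0$. Put

$$\mathcal N(x)=\operatorname{span}\{\nabla w(x,t):\ t\text{ is a crossing time at }x\},\qquad k=\max_{x\in\Omega}\dim\mathcal N(x).$$

For $\ell\ge1$, a *curved $\ell$-fold crossing* is a point $x_0$ with crossing times $s_1,\dots,s_\ell$ such that the vectors $\nabla w(x_0,s_j)$ are linearly independent and $D^2w(x_0,s_1)$ is positive or negative definite on their orthogonal complement.

For $\ell=d$ the last condition is void. For $d=3$ and $\ell=2$ it says, up to relabelling, that the intersection curve of the two fronts has nonzero curvature at $x_0$.

**Lemma 2.1.**

(i) There is $(x_0,s_0)\in\Omega\times(0,T)$ at which $u_a<w<u_b$ and $D^2w$ is definite.

(ii) If $\Sigma\ne\emptyset$, there is a curved $1$-fold crossing.

Consequently $k=0$ if and only if $\Sigma=\emptyset$. If $k\ge1$ and $(d,k)\ne(3,2)$, a curved $k$-fold crossing exists.

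**Proof.** (i) By continuity there is $s_0\in(0,T)$ with $0<\max_x|w(x,s_0)|<\min\{-u_a,u_b\}$. For a suitable sign and small $\eta>0$, the function $\pm w(x,s_0)+\eta|x|^2$ has an interior maximum. At that point $\pm D^2w\le-2\eta I$.

(ii) Suppose that $w$ attains $u_b$; the other case is symmetric. By Assumption 2.1, the compact set $\{w\ge u_b\}$ contains a point with $t>0$. Fix $z\notin\bar\Omega$ and maximize $t+\eta|x-z|^2$ over this set. For small $\eta>0$, a maximizer $(x_0,s_1)$ lies in $\Omega\times(0,T)$. It belongs to $\Sigma$, because the objective has no critical point. The Lagrange conditions give a multiplier $\mu$ with

$$(2\eta(x_0-z),1)+\mu(\nabla w,w_t)=0,\qquad 2\eta|\xi|^2+\mu\,\xi^TD^2w\,\xi\le0\quad\text{for }\xi\perp\nabla w.$$

Hence $w_t\ne0$, $\nabla w\ne0$, and $D^2w$ is definite on $(\nabla w)^\perp$. $\square$

Let $\Delta t=T/N$ and $t_n=n\Delta t$. For a function or sequence $v$ we write

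$$v^n=v(t_n),\qquad v_*^n=v(t_{n-1/2}),\qquad \bar v^n=\frac{v^n+v^{n-1}}2,\qquad d_tv^n=\frac{v^n-v^{n-1}}{\Delta t}.$$

For sequences we put $\langle v,z\rangle=\sum_{n=1}^N\Delta t\,(v^n,z^n)$ and $|||v|||=\langle v,v\rangle^{1/2}$.

**Lemma 2.2.** For all $s>0$,

$$|\{(x,t):|w-b|\le s\}|+|\{x:|w(x,0)-b|\le s\}|\le Cs, \tag{2.3}$$

$$\sum_{n=1}^N\Delta t\,|\{x\in\Omega_0:|w_*^n-b|\le s\}|\le C(s+\Delta t), \tag{2.4}$$

$$\int_{\{x\in\Omega_0:\ |w-b|\le s|\nabla w|\}}|\nabla w|^2\,dx\le Cs\qquad\text{for every }t\in[0,T]. \tag{2.5}$$

**Proof.** It suffices to prove (2.3) for small $s$. Each of the two sets is then covered by finitely many fixed boxes on which one partial derivative is bounded away from zero, and Fubini's theorem applies. Estimate (2.4) follows from (2.3) and $|w_t|\le L$.

For (2.5), consider the part of the set where $|\partial_iw|\ge|\nabla w|/\sqrt d$. Let $\phi$ be the restriction of $w-b$ to a chord of $\Omega_0$ in direction $i$. For $g=2^{-j}L$, $j\ge1$, put

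$$E_g=\{g<|\phi'|\le2g,\ |\phi|\le\sqrt d\,s|\phi'|\}.$$

Divide the chord into at most $C/g$ intervals of length at most $g/(2L)$. On an interval that meets $E_g$ we have $|\phi'|\ge g/2$, so its intersection with $E_g$ has length at most $8\sqrt d\,s$. Hence $\int_{E_g}|\phi'|^2\le Csg$. Sum over $j$, integrate over the chords and sum over $i$. $\square$

Let $\mathcal T$ be any conforming triangulation of $\Omega$, with no condition on the shapes of its simplices. Let $V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on $\mathcal T$. We denote the Ritz projection by $R_h$ and the nodal interpolation by $I_h$, and put $U_{ad,h}=\{v\in V_h:u_a\le v\le u_b\}$. The Crank-Nicolson scheme determines $Y_h^n,P_h^n\in V_h$ and $U_h^n\in U_{ad,h}$ by

$$(d_tY_h^n,\varphi)+a(\bar Y_h^n,\varphi)=(\bar f^n+U_h^n,\varphi),\qquad Y_h^0=R_hy_0, \tag{2.6}$$

$$-(d_tP_h^n,\varphi)+a(\bar P_h^n,\varphi)=(\bar Y_h^n-\bar y_d^n,\varphi),\qquad P_h^N=0, \tag{2.7}$$

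$$(\alpha U_h^n+\bar P_h^n,v-U_h^n)\ge0, \tag{2.8}$$

for all $\varphi\in V_h$, $v\in U_{ad,h}$ and $1\le n\le N$. This is the optimality system of the strictly convex functional $\frac12|||\bar Y_h-\bar y_d|||^2+\frac\alpha2|||U_h|||^2$, so it has a unique solution.

In [1] the control on a time step is written as the mean of two nodal values and is compared with $\bar u^n$. We take the mean itself as the unknown and compare it with $u_*^n$. Our lower bounds hold for both conventions; for the upper bounds see Remark 3.1. We do not use the error estimates of [1].

## 3. Error estimates on arbitrary meshes

We begin with two facts about convex sets whose constants do not depend on the shape.

**Lemma 3.1.** Let $K\subset\mathbb R^d$ be bounded and convex, with $|K|>0$.

(i) If $E\subset K$, $|E|\ge|K|/24$, and $q$ is a polynomial of degree at most $r$, then $\|q\|_{L^2(K)}\le C(d,r)\|q\|_{L^2(E)}$.

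(ii) Let $\Phi\in C^2(\bar K)$ satisfy $D^2\Phi\ge\mu I$ with $\mu>0$. If $|\Phi|\le s$ on a subset of measure at least $|K|/2$, then $\operatorname{diam}K\le12d\sqrt{s/\mu}$.

**Proof.** (i) The inequality of Brudnyi and Ganzburg [16] states that

$$\sup_K|q|\le(4d|K|/|E'|)^r\sup_{E'}|q|$$

for every $E'\subset K$ of positive measure. Apply it to $E'=\{x\in E:|q|^2\le2\|q\|_{L^2(E)}^2/|E|\}$, which has measure at least $|E|/2$.

(ii) Suppose that a line meets $\{|\Phi|\le s\}$ in a set of length $l>0$. This set contains three points with consecutive distances at least $l/3$. The second divided difference of $\Phi$ at these points lies between $\mu/2$ and $18s/l^2$. Hence $l\le6\sqrt{s/\mu}$.

Let $K_0$ be the projection of $\bar K$ along a diameter. Fubini's theorem gives $|K|/2\le6\sqrt{s/\mu}\,|K_0|$. The chord length is a concave function on $K_0$ with maximum $\operatorname{diam}K$, so $|K|\ge|K_0|\operatorname{diam}K/d$. $\square$

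### 3.1. Lower bounds

The next theorem requires neither continuity nor admissibility of the approximation. It therefore applies to every method whose controls are piecewise polynomial on one mesh.

**Theorem 3.1.** Let Assumption 2.1 hold and let $r\ge1$. There are $c,\tau_0>0$ with the following property. Let $\Omega$ be partitioned into $M$ convex elements, and let $v^1,\dots,v^N$ be polynomials of degree at most $r$ on each element. Let $\tilde u$ be $u_*$ or $\bar u$, suppose that

$$|||\tilde u-v|||\le\varepsilon,\qquad 0<\varepsilon\le1,\qquad\Delta t\le\tau_0,$$

and put $\delta=\max\{\Delta t,\varepsilon^{2/3}\}$.

(a) If $r=1$, then $M\ge c\,\varepsilon^{-d/2}$.

If there is a curved $\ell$-fold crossing, then also the following hold.

(b) If $r=1$ and $\Delta t\le\varepsilon^{1/2}$, then $M\ge c\,\varepsilon^{-(d-\ell)/2}\delta^{-\ell}$.

(c) For any $r$, we have $M\ge c\,\delta^{-(d+\ell)/2}$.

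(d) For any $r$, if every element contains a ball of radius $\varrho$ times its diameter, then $M\ge c(\varrho)\,\delta^{-d}$.

**Proof.** We first treat (b)-(d). The idea is that an element with a small error must be thin across every front that sweeps over it, and short in the remaining directions.

*Step 1: local coordinates.* Let $x_0,s_1,\dots,s_\ell$ be the crossing and put $b_j=w(x_0,s_j)$. The implicit function theorem gives $C^2$ functions $\theta_j$ near $x_0$ with

$$w(x,\theta_j(x))=b_j,\qquad\theta_j(x_0)=s_j,\qquad\nabla\theta_j=-\nabla w/w_t.$$

Let $X$ be the orthogonal complement of the vectors $\nabla\theta_j(x_0)$, and let $\pi$ be the orthogonal projection onto $X$. As quadratic forms on $X$, we have $D^2\theta_1(x_0)=-D^2w(x_0,s_1)/w_t(x_0,s_1)$, so this form is definite. Choose $s_0$ near $s_1$ such that $u_a<w(x_0,s_0)<u_b$ and $D^2w(x_0,s_0)$ is definite on $X$.

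We use the Finsler-Debreu lemma [17]: if a symmetric matrix $A$ is positive definite on $X$, then $A+2\Lambda\sum_j\nabla\theta_j(x_0)\nabla\theta_j(x_0)^T$ is positive definite for large $\Lambda$. Fix $\Lambda$ so that this holds for both $A=\pm D^2\theta_1(x_0)$ and $A=\pm D^2w(x_0,s_0)$, each with the appropriate sign.

By continuity, we can choose $\rho,\kappa,\mu>0$ and then a ball $D=B(x_0,R)$ such that the intervals $J_j=[s_j-2\rho,s_j+2\rho]$, $0\le j\le\ell$, lie in $(0,T)$ and the following hold.

- For $j\ge1$, we have $|\theta_j-s_j|\le\rho$ on $D$. On $D\times J_j$ we have $|w_t|\ge\kappa$ and $|w-b_j|<u_b-u_a$.
- We have $u=w$ on $D\times J_0$.
- The map $x\mapsto(\theta_1(x),\dots,\theta_\ell(x),\pi x)$ is a diffeomorphism near $\bar D$.
- For all $\sigma_j\in\theta_j(\bar D)$, and for $\Psi=\pm\theta_1$ or $\Psi=\pm w(\cdot,t)$ with $t\in J_0$,

$$D^2\Big(\Psi+\Lambda\sum_{j=1}^\ell(\theta_j-\sigma_j)^2\Big)\ge\mu I\quad\text{on }\bar D. \tag{3.1}$$

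We require $\tau_0\le\min\{\rho,1\}$.

*Step 2: good pieces.* Let $D'=B(x_0,R/2)$. Consider the convex sets $K=K'\cap D$, where $K'$ is an element with $|K'\cap D'|>0$. Call $K$ *good* if

$$\sum_{n=1}^N\Delta t\,\|\tilde u^n-v^n\|^2_{L^2(K)}\le\frac{2\varepsilon^2}{|D'|}|K|. \tag{3.2}$$

The other pieces have total volume at most $|D'|/2$. The good pieces therefore have total volume at least $|D'|/2$, and it suffices to bound the volume of each of them.

*Step 3: a good piece is thin across each front.* Fix a good piece $K$ and $j\ge1$. The time grid and both choices of $\tilde u$ are symmetric under time reversal. We may thus assume that, on $D\times J_j$, we have $u=b_j$ for $t\le\theta_j(x)$ and $u=w$ for $t\ge\theta_j(x)$. Then $u-b_j$ has one sign there, and $|u-b_j|\ge\kappa(t-\theta_j)_+$.

Choose $\sigma_j$ such that $E=\{x\in K:\theta_j\ge\sigma_j\}$ has measure $|K|/24$. Let $\mathcal I$ be the set of $n$ with $[t_{n-1},t_n]\subset[s_j-2\rho,\sigma_j]$. For $n\in\mathcal I$ we have $\tilde u^n=b_j$ on $E$. Lemma 3.1(i), applied to $v^n-b_j$, gives

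$$\kappa\|(t_{n-1}-\theta_j)_+\|_{L^2(K)}\le\|\tilde u^n-b_j\|_{L^2(K)}\le C\|\tilde u^n-v^n\|_{L^2(K)}.$$

For $x\in K$, the intervals with $n\in\mathcal I$ cover $[\theta_j(x),\sigma_j-\Delta t]$. Hence

$$\sum_{n\in\mathcal I}\Delta t\,(t_{n-1}-\theta_j(x))_+^2\ge\frac13(\sigma_j-2\Delta t-\theta_j(x))_+^3.$$

Together with (3.2), these estimates yield

$$\int_K(\sigma_j-2\Delta t-\theta_j)_+^3\,dx\le C\varepsilon^2|K|.$$

By Chebyshev's inequality, $\theta_j\ge\sigma_j-C\delta$ outside a subset of $K$ of measure $|K|/24$. Since $\ell\le3$, the set

$$G=\{x\in K:\ |\theta_j-\sigma_j|\le C\delta\text{ for }j=1,\dots,\ell\}$$

has measure at least $3|K|/4$. Measuring $G$ in the coordinates $(\theta_1,\dots,\theta_\ell,\pi x)$, we obtain

$$|K|\le C\delta^\ell(\operatorname{diam}K)^{d-\ell}. \tag{3.3}$$

*Step 4: the diameter.* For (b), by (3.2) there is $n$ with $[t_{n-1},t_n]\subset J_0$ and $\|\tilde u^n-v^n\|_{L^2(K)}^2\le C\varepsilon^2|K|$. Thus $|\tilde u^n-v^n|\le C\varepsilon$ on three quarters of $K$. Put

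$$\Phi=\pm(\tilde u^n-v^n)+\Lambda\sum_j(\theta_j-\sigma_j)^2.$$

Since $v^n$ is affine on $K$, (3.1) gives $D^2\Phi\ge\mu I$. Since $\delta^2\le\varepsilon$, we have $|\Phi|\le C\varepsilon$ on half of $K$. Lemma 3.1(ii) gives $\operatorname{diam}K\le C\varepsilon^{1/2}$, and (3.3) proves (b).

For (c), take $\Phi=\pm(\theta_1-\sigma_1)+\Lambda\sum_j(\theta_j-\sigma_j)^2$. Then $|\Phi|\le C\delta$ on $G$, so $\operatorname{diam}K\le C\delta^{1/2}$, and (3.3) proves (c).

For (d), shrink $K'$ towards a point of $K'\cap D'$ by the factor $\min\{1,R/(2\operatorname{diam}K')\}$. The image lies in $K$, so $K$ contains a ball of radius $\varrho\operatorname{diam}K/4$. Then (3.3) gives $\operatorname{diam}K\le C\delta$, and hence $|K|\le C\delta^d$.

For (a), take $(x_0,s_0)$ from Lemma 2.1(i) and apply Step 2 and the first paragraph of Step 4 with $\Phi=\pm(\tilde u^n-v^n)$. Every good piece has diameter at most $C\varepsilon^{1/2}$. $\square$

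By Lemma 2.1(ii), parts (b)-(d) apply with $\ell=1$ as soon as a constraint is active.

### 3.2. Upper bounds

In this subsection Assumptions 2.1 and 2.2 hold, and $H>0$ is sufficiently small. Let $\mathcal T_H$ be a conforming triangulation whose closed simplices satisfy $\operatorname{diam}K\le H$ and $|K|\ge cH^d$, and let $I_H$ be its nodal interpolation.

All our meshes $\mathcal T$ refine $\mathcal T_H$. Thus $V_h$ contains the coarse space, and the Céa and Aubin-Nitsche arguments give

$$\|z-R_hz\|\le CH^2\|z\|_{H^2(\Omega)},\qquad z\in H^2(\Omega)\cap H_0^1(\Omega), \tag{3.4}$$

without any angle condition on $\mathcal T$. We write

$$\mathrm{Err}=|||u_*-U_h|||+|||y_*-\bar Y_h|||+|||p_*-\bar P_h|||,\qquad\lambda=\alpha(u_*-w_*).$$

The first lemma combines a negative norm estimate for Crank-Nicolson (cf. [9]) with the argument of Falk [2].

**Lemma 3.2.** If $\mathcal T$ refines $\mathcal T_H$ and $v^n\in U_{ad,h}$ for all $n$, then

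$$\mathrm{Err}^2\le C\big(H^4+\Delta t^4+|||v-u_*|||^2+\langle\lambda,v-u_*\rangle\big).$$

**Proof.** Let $z$ have the regularity and boundary values of $y$, and put $F=z_t-\Delta z$. Let $Z$ solve (2.6) with some right-hand sides $F_n$ and with $Z^0=R_hz(0)$. Denote the mean of $z$ over $[t_{n-1},t_n]$ by $\hat z^n$, and set

$$\rho^n=\sum_{i\le n}\Delta t\,F_i-\int_0^{t_n}F\,dt,\qquad E^n=Z^n-z^n-\rho^n,\qquad e^n=\bar Z^n-R_h\hat z^n.$$

Then $(d_tE^n,\varphi)+a(e^n,\varphi)=0$ for all $\varphi\in V_h$. Define $G_h:L^2(\Omega)\to V_h$ by $a(G_hg,\varphi)=(g,\varphi)$. This operator is symmetric, nonnegative and uniformly bounded. Testing with $G_h\bar E^n$ and summing gives

$$\langle e,\bar E\rangle\le\tfrac12(E^0,G_hE^0)\le CH^4.$$

We have $\bar E=e+R_h\hat z-\bar z-\bar\rho$ and $|||\hat z-\bar z|||+|||\hat z-z_*|||\le C\Delta t^2$. With (3.4), it follows that

$$|||\bar Z-z_*|||\le C\big(H^2+\Delta t^2+\max_n\|\rho^n\|\big). \tag{3.5}$$

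For functions in $H^2(0,T;L^2(\Omega))$, the composite midpoint and trapezoidal rules on $[0,t_n]$ have error $O(\Delta t^2)$ in $L^2(\Omega)$. The same holds for $u$. Indeed,

$$u=w-(w-u_b)_++(u_a-w)_+. \tag{3.6}$$

The two positive parts vanish outside $\Omega_0$. For $x\in\Omega_0$, adding $Lt^2$ makes each of them convex in $t$ with uniformly bounded derivative. For a convex function, both rules have error at most $\Delta t^2$ times the total increase of the derivative. By Assumption 2.2, both rules are then also of second order for $f$.

Let $(\mathsf Y,\mathsf P)$ solve (2.6)-(2.7) with $u_*$ in place of $U_h$. Applying (3.5) to $y$, and then in reversed time to $p$, gives

$$|||\bar{\mathsf Y}-y_*|||+|||\bar{\mathsf P}-p_*|||\le C(H^2+\Delta t^2).$$

The energy estimate and summation by parts give

$$|||\bar P_h-\bar{\mathsf P}|||+|||\bar Y_h-\bar{\mathsf Y}|||\le C|||U_h-u_*|||,\qquad\langle\bar P_h-\bar{\mathsf P},U_h-u_*\rangle=|||\bar Y_h-\bar{\mathsf Y}|||^2\ge0.$$

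By (2.2) we have $\langle\lambda,u_*-U_h\rangle\le0$. Using (2.8), we deduce that

$$\begin{aligned}\alpha|||u_*-U_h|||^2&\le\langle\bar P_h-p_*,u_*-U_h\rangle+\langle\alpha U_h+\bar P_h,v-u_*\rangle\\
&\le\langle\bar{\mathsf P}-p_*,u_*-U_h\rangle+\langle\lambda,v-u_*\rangle+\langle\alpha(U_h-u_*)+\bar P_h-p_*,v-u_*\rangle.\end{aligned}$$

Young's inequality completes the proof. $\square$

The next lemma shows that each simplex need only lie almost on one side of the front, or be thin across it.

**Lemma 3.3.** Let $\mathcal T$ refine $\mathcal T_H$, and fix $C_0>0$. Suppose that for all $n$, $b$ and $S\in\mathcal T$, the function $\phi=w_*^n-b$ satisfies at least one of the following:

(A) $\phi\ge-C_0H^{3/2}$ on $S$, or $\phi\le C_0H^{3/2}$ on $S$;

(B) $S\subset\Omega_0$ and $\max_S|\phi|\le C_0H^{4/3}\min_S|\nabla\phi|$.

Then $\mathrm{Err}\le C(H^2+\Delta t^2)$.

**Proof.** Let $\eta=(C_0+1)H^{3/2}$. Define $\psi(s)=u_b$ for $s\ge u_b-\eta$, $\psi(s)=u_a$ for $s\le u_a+\eta$, and $\psi(s)=s$ otherwise. Put $W=I_Hw_*^n$ and $v^n=I_h\psi(W)\in U_{ad,h}$. We omit the time index and estimate

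$$q=|v-u|^2+|\lambda|\,|v-u|$$

on each $K\in\mathcal T_H$.

If $K\cap\Omega_1=\emptyset$, then $v=W$, $u=w$ and $q=|w-W|^2$ on $K$. Otherwise $K\subset\Omega_0$ and $|w-W|\le CH^2\le H^{3/2}$ on $K$. If $|w-b|>2\eta$ on $K$ for both bounds, then either $v=u=b$, or $v=W$ and $u=w$. In both cases $q\le|w-W|^2$.

In the remaining case, $|w-b|\le CH$ on $K$ for one bound, say $b=u_b$. Let $S\subset K$.

- If $\phi\ge-C_0H^{3/2}$ on $S$, then $v=u_b$, $\lambda(v-u)=0$ and $|v-u|\le\eta$.
- If $\phi\le C_0H^{3/2}$ on $S$, then $|\psi(W)-W|\le\eta$. Since $W$ is affine on $S$, we get $|v-W|\le\eta$. Hence $|v-u|\le3\eta$ and $|\lambda|\le\alpha\eta$.
- If (B) holds, then $|v-u_b|$, $|u-u_b|$ and $|\lambda|/\alpha$ are at most $\max_S|\phi|+H^{3/2}$. Hence $q\le C(H^{8/3}|\nabla w|^2+H^3)$ on $S$, and $S\subset\{|w-b|\le C_0H^{4/3}|\nabla w|\}$.

We sum these bounds, using $\|w-W\|\le CH^2$, (2.4) with $s=CH$, and (2.5) with $s=C_0H^{4/3}$. This gives

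$$\sum_n\Delta t\int_\Omega q\,dx\le C\big(H^4+H^3(H+\Delta t)+H^{8/3}H^{4/3}\big)\le C(H^4+\Delta t^4).$$

Now apply Lemma 3.2. $\square$

We shall cut each coarse element by hyperplanes. Given finite sets $\mathcal H_K$ of hyperplanes, put $\mathcal H_F=\bigcup_{K\supset F}\mathcal H_K$ for every face $F$ of $\mathcal T_H$, of dimension $0,\dots,d$. Let $\nu_F$ be the number of points of $F$ that are the unique common point of the affine hull of $F$ and $\dim F$ members of $\mathcal H_F$.

**Lemma 3.4.** Suppose that each point of $K$ lies on a uniformly bounded number of members of $\mathcal H_K$. Then $\mathcal T_H$ has a conforming refinement $\mathcal T$ with $\#\mathcal T\le C\sum_F\nu_F$, in which every simplex $S\subset K$ lies on one side of each member of $\mathcal H_K$.

**Proof.** Partition the relative interior of each face $F$ according to the signs $+,0,-$ with respect to the members of $\mathcal H_F$. This divides $\bar\Omega$ into relatively open convex cells. Since $F'\subset F$ implies $\mathcal H_{F'}\supset\mathcal H_F$, the relative boundary of a cell is a union of cells of lower dimension.

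Choose a point in each cell. By induction on the dimension, join it to the triangulated boundary of that cell. The result is a conforming triangulation. Its $d$-simplices correspond to chains of cells of dimensions $0,\dots,d$, each contained in the closure of the next.

There are at most $\sum_F\nu_F$ cells of dimension zero. Each lies in boundedly many faces $F$, and on boundedly many members of each corresponding $\mathcal H_F$. It therefore lies in the closure of boundedly many cells, and so in boundedly many chains. $\square$

It remains to choose the directions of the cuts. For $K\in\mathcal T_H$ put

$$\Gamma_K=\{\nabla w(x,t):\ x\in K,\ (x,t)\in\Sigma\}.$$

The difficulty is that the definition of $k$ says nothing directly about fronts that are at rest.

**Lemma 3.5.** Let $k\ge1$. There are subspaces $\mathcal N_K\subset\mathbb R^d$ and a set $\mathcal E\subset\mathcal T_H$ of exceptional elements with the following properties.

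(i) For $K\notin\mathcal E$, we have $\dim\mathcal N_K\le k$ and $\operatorname{dist}(g,\mathcal N_K)\le CH^{1/2}$ for all $g\in\Gamma_K$. If $k=1$ and two touching elements outside $\mathcal E$ both have nonzero subspaces, these lines make an angle of at most $CH^{1/2}$.

(ii) For $K\in\mathcal E$, we have $\operatorname{dist}(g,\mathcal N_K)\le C(H^{1/3}|g|+H^{1/2})$ for all $g\in\Gamma_K$. Moreover,

$$\sum_{K\in\mathcal E}H^{-\max\{\dim\mathcal N_K,\,d-1\}/3}\le CH^{-d-k/3}. \tag{3.7}$$

(iii) If $w_t\ne0$ on $\Sigma$, then $\#\mathcal E\le CH^{1-d}$.

**Proof.** Fix $x_K\in K$ and let $B_K=B(x_K,20H)$. This ball lies in $\Omega_0$ whenever $\Gamma_K\ne\emptyset$. Call $(x,t)\in\Sigma$ *fast* if $\beta=|w_t(x,t)|$ satisfies

$$\beta\min\{\beta,t\}\ge AH,$$

where $A$ is a large constant. Let $\mathcal E$ consist of those $K$ for which some $(x,t)\in\Sigma$ with $x\in K$ is not fast.

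*Step 1: fast points.* Let $(x,t)$ be fast, with $x\in K$, $w(x,t)=b$ and $g=\nabla w(x,t)$. For $z\in B_K$ we have $|w(z,t)-b|\le C_1H(|g|+H)$. Put $\rho=2C_1H(|g|+H)/\beta$. Then

$$\rho\le C\min\{\beta,t\}/A,\qquad\rho\le CH^{1/2}(|g|+H).$$

For $A$ large and $H$ small, the interval $[t-\rho,t+\rho]$ lies in $(0,T)$, and $|w_t(z,\cdot)|\ge\beta/2$ on it. It thus contains a crossing time at $z$. Consequently,

$$\operatorname{dist}(g,\mathcal N(z))\le C(\rho+H)\le C(H^{1/2}|g|+H)\qquad\text{for all }z\in B_K. \tag{3.8}$$

For $K\notin\mathcal E$, put $\mathcal N_K=\{0\}$ if $|g|\le H^{1/2}$ for all $g\in\Gamma_K$, and $\mathcal N_K=\mathcal N(x_K)$ otherwise. In the second case, (3.8) shows that some nonzero $g$ lies within $CH^{1/2}|g|$ of both $\mathcal N(x_K)$ and $\mathcal N(x_{K'})$, for every $K'$ touching $K$. This proves (i).

*Step 2: the number of exceptional elements.* Let $(x,t)\in\Sigma$, $x\in K$, not be fast.

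If $\beta\le t$, then $\beta<(AH)^{1/2}$, and Taylor's formula gives $|w-b|\le CH$ on $K\times[t,t+H^{1/2}]$. By (2.3), this happens for at most $CH^{1/2-d}$ elements. It does not happen at all for small $H$ if $w_t\ne0$ on $\Sigma$.

If $t<\beta$, then $t^2\le\beta t<AH$, so $|w(\cdot,0)-b|\le CH$ on $K$. By (2.3), this happens for at most $CH^{1-d}$ elements.

This proves (iii), and $\#\mathcal E\le CH^{1/2-d}$ in general. If $k\ge d-1$, then (ii) holds with $\mathcal N_K=\mathbb R^d$ on $\mathcal E$, because $(d-k)/3\le1/2$.

*Step 3: the case $d=3$, $k=1$.* Put $\gamma=H^{1/3}$. Call $K\in\mathcal E$ *stagnant* if, for some $b$, we have $|w(x_K,\cdot)-b|\le20LH$ on a time interval of length $\gamma$. By (2.3), there are at most $CH^{-7/3}$ stagnant elements. We give them $\mathcal N_K=\mathbb R^3$, and they contribute $CH^{-10/3}$ to (3.7).

For the other exceptional elements we construct $\mathcal N_K$ of dimension at most two. They then contribute $CH^{-5/2-2/3}\le CH^{-10/3}$, as required.

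By Assumption 2.1 and compactness, there is $\kappa>0$ such that $|w_t|\ge\kappa$ and $t\ge\kappa$ at all points of $\Sigma$ with $|\nabla w|<\kappa$. These points are fast. Hence $\Gamma_K'=\{g\in\Gamma_K:|g|\ge\kappa\}$ is nonempty for $K\in\mathcal E$.

Let $K\in\mathcal E$ be nonstagnant. For $g\in\Gamma_K'$, fix $(x,t)$ with $x\in K$, $w(x,t)=b$ and $\nabla w(x,t)=g$. There is $t'\in[t,t+\gamma]$ with $|w(x_K,t')-b|>20LH$. Thus $w(\cdot,t')-b$ has a constant sign $\sigma\in\{-1,1\}$ on $B_K$. Consider the cap

$$S_g=\{z\in B_K:\ \sigma g\cdot(z-x_K)<-2H|g|\}.$$

It has measure at least $(\frac12-\frac3{40})|B_K|>\frac13|B_K|$. On it,

$$\sigma(w(z,t)-b)\le-H|g|+CH^2<0.$$

So for every $z\in S_g$, the function $w(z,\cdot)$ takes the value $b$ in $(t,t')$.

The critical points of the projection $\Sigma\cap\{t>0\}\to\Omega$ are those with $w_t=0$. By Sard's theorem, the time just found is a crossing time for almost every $z$. Therefore

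$$\operatorname{dist}(g,\mathcal N(z))\le C\gamma\qquad\text{for almost every }z\in S_g. \tag{3.9}$$

Among any three caps, two overlap in a set of positive measure. Since $\dim\mathcal N(z)\le1$, it follows that among any three vectors of $\Gamma_K'$, two span lines making an angle of at most $C_2\gamma$.

Choose a maximal family $\{g_i\}\subset\Gamma_K'$ whose lines make pairwise angles larger than $C_2\gamma$. It has one or two members. Choose $z_i\in S_{g_i}$ satisfying (3.9), and put $\mathcal N_K=\sum_i\mathcal N(z_i)$. By maximality, every $g\in\Gamma_K'$ lies within $C\gamma|g|$ of $\mathcal N_K$. By (3.8), every other $g\in\Gamma_K$ lies within $CH^{1/2}$ of it. $\square$

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold. For every small $H$ there is a conforming triangulation $\mathcal T$, independent of $\Delta t$, such that

$$\#\mathcal T\le CH^{-d-k/3},\qquad\mathrm{Err}\le C(H^2+\Delta t^2).$$

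**Proof.** If $k=0$, then $\Sigma=\emptyset$ and $\mathcal T_H$ satisfies (A). Let $k\ge1$ and $m=H^{-1/3}$. For each vector of an orthonormal basis of $\mathcal N_K$, take a family of hyperplanes orthogonal to it with spacing $H^{4/3}$. Let $\mathcal H_K$ consist of those that meet $K$, and apply Lemma 3.4.

We have $\nu_F\le Cm^{\dim F}$, and $\nu_K=0$ unless $\dim\mathcal N_K=d$. Faces of dimension at most $k$ therefore contribute $CH^{-d}m^k$ to $\sum_F\nu_F$. By (3.7), so do all faces of exceptional elements.

The only remaining case is $d=3$, $k=1$, with a triangle $F=K\cap K'$ between two nonexceptional elements. A point counted by $\nu_F$ lies on one plane of $\mathcal H_K$ and one of $\mathcal H_{K'}$. Along the intersection of $F$ with a plane of $\mathcal H_K$, the coordinate in direction $\mathcal N_{K'}$ varies by at most $CH^{3/2}$, by Lemma 3.5(i). This intersection thus meets boundedly many planes of $\mathcal H_{K'}$, and $\nu_F\le Cm$. The bound on $\#\mathcal T$ follows.

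We now check the hypothesis of Lemma 3.3 on a simplex $S\subset K$. If $\phi$ has no zero in $S$, then (A) holds. Otherwise let $x\in S$ be a zero and put $g=\nabla\phi(x)\in\Gamma_K$. For $z\in S$, the component of $z-x$ in $\mathcal N_K$ has length at most $\sqrt d\,H^{4/3}$. Hence

$$|\phi(z)|\le\sqrt d\,H^{4/3}|g|+H\operatorname{dist}(g,\mathcal N_K)+CH^2\le C(H^{4/3}|g|+H^{3/2}). \tag{3.10}$$

If $|g|\le H^{1/6}$, this gives (A). Otherwise $\min_S|\nabla\phi|\ge|g|/2$, and it gives (B). $\square$

The final bound in (3.10) also holds on a uniform refinement of $\mathcal T_H$ with diameters at most $H^{4/3}$. Uniform refinement therefore attains the rate $M^{-3/(2d)}$ of Theorem 3.1(d).

For larger time steps, fewer cuts suffice, because only the fronts at the times $t_{n-1/2}$ enter the error.

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold, and suppose that $w_t\ne0$ on $\Sigma$. For small $H$ and $H^{4/3}\le\Delta t\le H$, there is a conforming triangulation $\mathcal T$, depending on $\Delta t$, such that

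$$\#\mathcal T\le CH^{-(d-k)}\Delta t^{-k},\qquad\mathrm{Err}\le CH^2.$$

**Proof.** We may assume $k\ge1$. Put $m=H/\Delta t\in[1,H^{-1/3}]$, and redefine $\mathcal N_K=\mathbb R^d$ for $K\in\mathcal E$.

For each pair $(n,b)$ such that $\phi=w_*^n-b$ has a zero in $K$, fix one such zero $x$. Let $\tilde g$ be the orthogonal projection of $\nabla\phi(x)$ onto $\mathcal N_K$. By Lemma 3.5(i),

$$|\phi(z)-\tilde g\cdot(z-x)|\le CH^{3/2}\qquad\text{for }z\in K. \tag{3.11}$$

If $\tilde g\ne0$, put the hyperplane $\{z:\tilde g\cdot(z-x)=0\}$ into $\mathcal H_K$. Every refinement respecting these hyperplanes satisfies (A), so only the number of simplices has to be estimated.

By compactness, there is $\kappa>0$ with $|w_t|\ge\kappa$ on $\{|w-b|\le\kappa\}$. Split $[0,T]$ into a fixed number of intervals of length at most $\kappa/(2L)$. If $z\in\Omega_0$ and $|w(z,\cdot)-b|\le\kappa/2$ somewhere on one of them, then $|w_t(z,\cdot)|\ge\kappa$ on all of it. Hence

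$$\#\{n:|w_*^n(z)-b|\le s\}\le C(1+s/\Delta t),\qquad z\in\Omega_0,\quad s\le\kappa/2. \tag{3.12}$$

Taking $s=CH$ gives $\#\mathcal H_K\le Cm$. Taking $s=CH^{3/2}\le C\Delta t$ and using (3.11) shows that each point of $K$ lies on boundedly many members of $\mathcal H_K$. Thus Lemma 3.4 applies, with $\nu_F\le Cm^{\dim F}$ and $\nu_K=0$ unless $\dim\mathcal N_K=d$.

Faces of dimension at most $k$ contribute $CH^{-d}m^k$. By Lemma 3.5(iii), faces of exceptional elements contribute $CH^{1-d}m^d\le CH^{-d}$.

Again the case $d=3$, $k=1$, $F=K\cap K'$ with $K,K'\notin\mathcal E$ remains. Fix $\Pi\in\mathcal H_K$ and $z\in\Pi\cap F$. Suppose that the plane of $\mathcal H_{K'}$ belonging to $(n',b')$, with vector $\tilde g'$, meets $\Pi\cap F$ at $z'$. Since $z-z'\perp\mathcal N_K$, Lemma 3.5(i) gives $|\tilde g'\cdot(z-z')|\le CH^{3/2}$. By (3.11), $|w_*^{n'}(z)-b'|\le CH^{3/2}$. By (3.12), there are boundedly many such pairs $(n',b')$. Hence $\nu_F\le Cm$, and $\#\mathcal T\le CH^{-d}m^k$. $\square$

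Together, the three theorems give the main result.

**Theorem 3.4.** Let Assumptions 2.1 and 2.2 hold. If $(d,k)=(3,2)$, assume also that there is a curved $2$-fold crossing. Then there is $c_0>0$ such that the solution of (2.6)-(2.8) has the following properties, where $\mathcal T$ ranges over all conforming triangulations.

(i) For large $M$ and $\Delta t\le c_0M^{-4/(3d+k)}$,

$$\inf_{\#\mathcal T\le M}|||u_*-U_h|||\asymp M^{-6/(3d+k)}.$$

(ii) If in addition $w_t\ne0$ on $\Sigma$, then for small $\varepsilon$ and all $\Delta t\le c_0\varepsilon^{1/2}$,

$$\min\{\#\mathcal T:\ |||u_*-U_h|||\le\varepsilon\}\asymp\varepsilon^{-(d-k)/2}\max\{\Delta t,\varepsilon^{2/3}\}^{-k}.$$

**Proof.** By Lemma 2.1, we can use Theorem 3.1(b) with $\ell=k$ if $k\ge1$, and Theorem 3.1(a) if $k=0$. This gives the lower bound in (ii).

For the lower bound in (i), put $\varepsilon=c_1M^{-6/(3d+k)}$ and take $c_0\le c_1^{2/3}$, so that $\Delta t\le\varepsilon^{2/3}$. An error of at most $\varepsilon$ would imply

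$$M\ge c\,\varepsilon^{-(3d+k)/6}=c\,c_1^{-(3d+k)/6}M,$$

which is false for small $c_1$.

The upper bound in (i) is Theorem 3.2 with $H=CM^{-3/(3d+k)}$. For the upper bound in (ii), take $H=c_0\varepsilon^{1/2}$ with $c_0\le1$ small. Use Theorem 3.2 if $\Delta t\le\varepsilon^{2/3}$, and Theorem 3.3 otherwise. $\square$

**Remark 3.1.** Part (i) also holds with $\bar u$ in place of $u_*$, that is, in the norm of [1]. Indeed, for a convex function $z(t)$ with bounded derivative, the numbers $\bar z^n-z_*^n$ are nonnegative and their sum is at most $C\Delta t$. By (3.6), this gives $|||\bar u-u_*|||\le C\Delta t^{3/2}$, which is at most $CM^{-6/(3d+k)}$ in the range of (i).

**Remark 3.2.** In part (ii) with $k\ge1$, the choice $\Delta t\asymp\varepsilon^{1/2}$ needs only $O(\varepsilon^{-d/2})$ elements, since the mesh can be fitted to all sampled fronts. At fixed tolerance, decreasing the time step then increases the necessary number of elements like $\Delta t^{-k}$, until $\Delta t\asymp\varepsilon^{2/3}$. Some restriction on $\Delta t$ in part (i) is therefore necessary.

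## 4. Examples

The following examples are verified analytically.

**Example 4.1.** This is Example 4.2 of [1]. Let $\Omega=(0,1)^2$, $T=\alpha=1$ and $u_b=-u_a=0.4$. With $\varphi=\sin(2\pi x_1)\sin(2\pi x_2)$, take

$$y=t\varphi,\qquad p=(1-t)\varphi,$$

and define $u$, $f$ and $y_d$ by (2.2), (1.2) and (2.1).

Assumption 2.2 holds because $y$, $p$, $y_d$ and $f+u$ are smooth. On $\Sigma$ we have $|w_t|=|\varphi|\ge0.4$. The critical values of $\varphi$ are $0$ and $\pm1$, so Assumption 2.1 holds. Each point has at most one crossing time and $\Sigma\ne\emptyset$, so $k=1$.

For sufficiently small time steps we conclude:

- The best rate on shape-regular meshes is $M^{-3/4}$, and no fixed polynomial degree improves it.
- The best rate of piecewise linear controls on arbitrary triangulations is $M^{-6/7}$.
- No fixed polynomial degree on any triangulation gives a rate better than $M^{-1}$, by Theorem 3.1(c).

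**Example 4.2.** Let $1\le k\le d$, $\Omega=(-3,3)^d$, $T=5$ and $\alpha=u_b=1$. With the unit vectors $e_j$, put

$$\theta_j(x)=j-|x-e_j/20|^2,\qquad q(x,t)=\prod_{j=1}^k(t-\theta_j(x)).$$

Let $0\le\chi\le1$ be smooth, equal to one on $\{|x|\le2,\ t\le4\}$, and zero near $\partial\Omega$ and near $t=T$. Put $w=\chi(1-q)$ and choose $u_a<\min w$. Define

$$u=\min\{1,w\},\qquad y=0,\qquad p=-w,\qquad y_0=0,\qquad f=-u,\qquad y_d=p_t+\Delta p.$$

These functions satisfy (1.2), (2.1), (2.2) and Assumption 2.2.

For $i>j$ we have $\theta_i-\theta_j=i-j+(x_i-x_j)/10>0$ on $\Omega$, so the roots of $q(x,\cdot)$ are simple. Where $q>0$ we have $w<1$, and $\chi=1$ near $\{q\le0,\ t\ge0\}$. Thus $\Sigma$ consists of the graphs $t=\theta_j(x)\ge0$. We have $w_t\ne0$ on these graphs, and $\nabla w\ne0$ where they meet $t=0$. So Assumption 2.1 holds.

Each point has at most $k$ crossing times. At $x_0=0$ there are exactly $k$, with normals $e_1,\dots,e_k$. This crossing is curved, because $D^2\theta_1=-2I$. Both parts of Theorem 3.4 apply, and every exponent $6/(3d+k)$ with $1\le k\le d$ occurs.

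## 5. Conclusion

Under Assumptions 2.1 and 2.2, with a curvature condition when $(d,k)=(3,2)$, the best rate of the Crank-Nicolson method with piecewise linear controls on a fixed mesh is $M^{-6/(3d+k)}$ for small time steps. In this regime, once a constraint is active, the order $3/2$ cannot be improved by shape-regular refinement. It can be improved by anisotropic refinement exactly when $k<d$, but never to the order of variational discretization.

Our meshes are built from the exact adjoint state, so the upper bounds are existence results. We have not addressed how to find such meshes adaptively, nor the exact rate for $(d,k)=(3,2)$ when no curved $2$-fold crossing exists.

## References

[1] X. Zhang, J. Zhao, Y. Hou, A priori error estimates of Crank-Nicolson finite element method for parabolic optimal control problems, *Comput. Math. Appl.* 144 (2023) 274–289.

[2] R.S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, *J. Math. Anal. Appl.* 44 (1973) 28–47.

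[3] A. Rösch, Error estimates for linear-quadratic control problems with control constraints, *Optim. Methods Softw.* 21 (2006) 121–134.

[4] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.* 30 (2005) 45–61.

[5] C. Meyer, A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.* 43 (2004) 970–985.

[6] R. Li, W. Liu, H. Ma, T. Tang, Adaptive finite element approximation for distributed elliptic optimal control problems, *SIAM J. Control Optim.* 41 (2002) 1321–1349.

[7] R. Schneider, G. Wachsmuth, A posteriori error estimation for control-constrained, linear-quadratic optimal control problems, *SIAM J. Numer. Anal.* 54 (2016) 1169–1192.

[8] D. Meidner, B. Vexler, A priori error estimates for space-time finite element discretization of parabolic optimal control problems part II: problems with control constraints, *SIAM J. Control Optim.* 47 (2008) 1301–1329.

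[9] D. Meidner, B. Vexler, A priori error analysis of the Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems, *SIAM J. Control Optim.* 49 (2011) 2183–2211.

[10] N. von Daniels, M. Hinze, M. Vierling, Crank-Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems, *SIAM J. Control Optim.* 53 (2015) 1182–1198.

[11] A. Cohen, J.-M. Mirebeau, Adaptive and anisotropic piecewise polynomial approximation, arXiv:1101.1587.

[12] J.-M. Mirebeau, Adaptive and anisotropic finite element approximation: theory and algorithms, arXiv:1101.1555.

[13] W. Dahmen, G. Kutyniok, W.-Q Lim, C. Schwab, G. Welper, Adaptive anisotropic Petrov-Galerkin methods for first order transport equations, arXiv:1601.00193.

[14] F. Alauzet, P.J. Frey, P.-L. George, B. Mohammadi, 3D transient fixed point mesh adaptation for time-dependent problems: application to CFD simulations, *J. Comput. Phys.* 222 (2007) 592–623.

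[15] A. Belme, A. Dervieux, F. Alauzet, Time accurate anisotropic goal-oriented mesh adaptation for unsteady flows, *J. Comput. Phys.* 231 (2012) 6323–6348.

[16] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973) 345–356.

[17] G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* 20 (1952) 295–300.
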